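# THE PRICE OF CORRUPTED REWARDS IN LINEAR BANDITS WITH GAUSSIAN CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear contextual bandits with $k$ arms, one unknown vector in $\mathbb R^d$ per arm, independent standard Gaussian contexts, and Gaussian noise of variance $\sigma^2$. With probability $\epsilon\le0.49$, each reward is replaced by an adversary who sees the contexts. We prove that over $T\ge kd$ rounds every algorithm has worst case regret at least a constant times
$$\sigma\epsilon T\sqrt{\frac{\log k}{\log(k+\epsilon^2T/d)}}.$$
We match this bound up to a constant factor and additive terms that grow as $\tilde O(\sqrt T)$. The price of corruption is therefore sublinear in $T$, and is $O(\sigma\epsilon T)$ for all $k$ and $d$. The matching algorithm knows $\epsilon$, $\sigma$ and a bound on the parameter norms, and takes time exponential in $d$. It explores the arms very unequally. A second lower bound shows that this is necessary: algorithms that pull all arms about equally often can lose a further factor of order $\sqrt{d/\log d}$.

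## 1 INTRODUCTION

A contextual bandit algorithm repeatedly sees a description of each available action, chooses one, and learns from the resulting reward. In Huber's contamination model (Huber, 1964), a random $\epsilon$ fraction of these rewards is replaced by arbitrary values, while performance is still measured by the true rewards. Guarantees in this model usually consist of an ordinary regret term and a penalty proportional to $\epsilon T$. We determine the optimal penalty in the contextual model of *Online Learning under Adversarial Corruptions* (Anonymous, n.d.).

In that model there are $k\ge2$ arms with unknown vectors $\mu_1,\dots,\mu_k\in\mathbb R^d$. In round $t$ the algorithm sees fresh independent contexts $x_1^t,\dots,x_k^t\sim\mathcal N(0,I)$, pulls an arm $i_t$, and observes
$$y_t\sim(1-\epsilon)\,\mathcal N(\mu_{i_t}\cdot x_{i_t}^t,\sigma^2)+\epsilon Q_t.$$
The distribution $Q_t$ is arbitrary. It may depend on the parameters, the history and the algorithm's state. As in Chen et al. (2021), it may also depend on the current contexts and arm, and our lower bounds use this. The pseudo-regret is
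$$\mathsf{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_i\mu_i\cdot x_i^t-\mu_{i_t}\cdot x_{i_t}^t\Big).$$

**Overview of results.** Anonymous (n.d.) gives an efficient algorithm with penalty $O(\sigma\epsilon\sqrt d\log(1/\epsilon)T)$, and compares it with a stated lower bound of $\epsilon\sqrt d\,T$. Chen et al. (2021) efficiently obtain $O(\sigma\epsilon\sqrt{k\log(1/\epsilon)}\,T)$, even for adversarial contexts. We show that the optimal penalty is of order $\sigma\epsilon T\kappa$, where
$$\kappa=\sqrt{\frac{\log k}{\log(k+\epsilon^2T/d)}}\le1.$$
Throughout, $T\ge kd$ and $\epsilon\le0.49$.

**Theorem 1** (Informal Theorem). *Every algorithm has regret $\Omega(\sigma\epsilon T\kappa)+\tilde\Omega(\sigma\sqrt{kdT})$ on some instance with all $\|\mu_i\|\le\sigma$.*

**Theorem 2** (Informal Theorem). *Given $T,\epsilon,\sigma$ and a bound $B\ge\sigma$ on the norms $\|\mu_i\|$, an algorithm running in time exponential in $d$ has regret $O(\sigma\epsilon T\kappa)+\tilde O(\sigma\sqrt{kdT}+Bkd)$.*

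Thus $\epsilon\sqrt d\,T$ is not a lower bound in this model, and neither is any linear function of $T$. For fixed $\epsilon>0$, $k$, $d$, $B$ and $\sigma$, the minimax regret is $\Theta(T/\sqrt{\log T})$.

The closest earlier result concerns offline regression with Gaussian covariates and contaminated responses. Diakonikolas et al. (2026) show that the minimax error from $n$ samples is of order $\sigma\sqrt{d/n}+\sigma\epsilon/\sqrt{\log(e+n\epsilon^2/d)}$. Their insight, which we use, is that rare large covariates resist contamination. Giving each arm $T/k$ samples at their rate suggests the penalty
$$\sigma\epsilon T\sqrt{\frac{\log k}{\log(e+\epsilon^2T/(kd))}},\tag{1}$$
where the numerator comes from maximizing over $k$ errors. This exceeds the optimum by an unbounded factor. Our last result shows that this loss is real for algorithms that spread their pulls evenly, however they choose the contexts on which to pull.

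**Theorem 3** (Informal Theorem). *Suppose that $d$ is at least as large as both logarithms in (1). There are a symmetric prior and an adversary under which every algorithm whose pull counts $N_i$ satisfy $\mathbb E\sum_iN_i^2=O(T^2/k)$ has regret at least of order (1). This holds even against a benchmark policy that is itself balanced.*

For $k=2^d$ and a suitable horizon, balanced algorithms pay $\Omega(\sigma\epsilon T\sqrt{d/\log d})$, while the optimum is $O(\sigma\epsilon T)$. A factor near $\sqrt d$ is known to be unavoidable for misspecified linear bandits with a shared parameter and very many actions (Du et al., 2020; Lattimore et al., 2020). In the present model, unequal exploration removes it.

**Techniques.** Theorem 1 combines the masking construction of Diakonikolas et al. (2026) with a bound on posterior means.

For Theorem 2, each arm draws a heavy-tailed random exploration quota. When the quota is used up, the arm's estimated direction is frozen and only a scalar remains to be learned. A Brownian stopping argument shows that the few accurately estimated arms compensate for all the others, on every instance. This is related to subsampling arms, which Bayati et al. (2020) analyze under a prior on the arms.

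For Theorem 3, the adversary imitates a running guess of the parameter. It updates the guess using random alarms that keep an auxiliary posterior log-concave. Answering from a hypothesis that is corrected only when it errs is an idea from private multiplicative weights (Hardt & Rothblum, 2010).

## 2 Lower Bounds for All Algorithms

In all proofs we rescale so that $\sigma=1$. We write $\ell=\log k$, and $c,C$ denote positive absolute constants. The variables $g,g_1,\dots,g_k$ are independent standard Gaussians, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi$. We use $\bar\Phi(u)\ge\phi(u)/(1+u)\ge e^{-u^2}/4$ for $u\ge0$.

For $\rho\in\mathbb R^k$ let
$$F(\rho)=\mathbb E\max_i\rho_ig_i.$$
This function is convex, positively homogeneous and even in each coordinate. Hence it is subadditive, nonnegative and nondecreasing in each $|\rho_i|$. Also $F(\rho)\le\|\rho\|$. The number $\gamma_k=F(1,\dots,1)$ satisfies $\max(\pi^{-1/2},c\sqrt\ell)\le\gamma_k\le\sqrt{2\ell}$. Finally, we use the Donsker–Varadhan inequality
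$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.\tag{2}$$

**The adversary can hide small means.** The next lemma is a version of Corollary 3.5 of Diakonikolas et al. (2026). Put $\lambda(z)=(|z|-\epsilon)_+^2$.

**Lemma 1.** *There are distributions $M_z=(1-\epsilon)\mathcal N(z,1)+\epsilon Q_z$, for $z\in\mathbb R$, with $\mathrm{KL}(M_z\|M_0)\le\lambda(z)/2$.*

*Proof.* Let $M_0$ have density proportional to $\sup_{|u|\le\epsilon}\phi(y-u)$. The normalizer is $1+2\epsilon/\sqrt{2\pi}\le1/(1-\epsilon)$. So for each $|u|\le\epsilon$ we can write $M_0=(1-\epsilon)\mathcal N(u,1)+\epsilon Q_u$. For general $z$, take $Q_z=Q_u$, where $u$ is the point of $[-\epsilon,\epsilon]$ nearest to $z$. Joint convexity bounds the divergence by $(z-u)^2/2$. □

We will draw $\mu=(\mu_1,\dots,\mu_k)$ from a prior. The *transcript* records the algorithm's random seed and all contexts, arms and observations. Let $\mathcal I$ be its mutual information with $\mu$, and let $\bar\mu_i^t$ be the posterior mean of $\mu_i$ before round $t$.

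**Lemma 2.** *If the coordinates of $\mu$ are i.i.d., either uniform on $\{\pm\tau\}$ or $\mathcal N(0,\tau^2)$, then $\sum_i\mathbb E\|\bar\mu_i^t\|^2\le2\tau^2\mathcal I$ for every $t$.*

*Proof.* Both priors satisfy $\log\mathbb Ee^{v\cdot\mu}\le\tau^2\|v\|^2/2$. Apply (2) to the posterior and the prior, with $f(\mu)=\bar\mu^t\cdot\mu/\tau^2$. It shows that their divergence is at least $\|\bar\mu^t\|^2/(2\tau^2)$. Now take expectations. □

By the chain rule, $\mathcal I$ is at most the sum over rounds of the expected divergence between the conditional law of the observation and any reference law not depending on $\mu$. Since the contexts are fresh, the expected true reward in round $t$ is
$$\mathbb E\,\bar\mu_{i_t}^t\cdot x_{i_t}^t\le\mathbb E\,F(\|\bar\mu_1^t\|,\dots,\|\bar\mu_k^t\|).\tag{3}$$

**Theorem 4.** *Let $T\ge kd$ and $0\le\epsilon\le0.49$. For every algorithm there are an adversary and parameters with $\|\mu_i\|\le\sigma$ such that*
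$$\mathsf{Reg}\ge c\,\sigma\Big(\epsilon T\kappa+\frac{\sqrt{kdT}}{\log k}\Big).$$

*Proof.* It suffices to prove the two terms separately. In both cases we draw the $\mu_i$ independently and uniformly from $\{\pm\rho/\sqrt d\}^d$, for some $\rho\le1$. The optimal policy then earns $\rho\gamma_k$ per round.

For the first term let $X=k+\epsilon^2T/d$, $a=2\sqrt{\log X}$ and $\rho=\epsilon/a$. The adversary makes the observation have law $M_z$, where $z$ is the true mean reward. We have $\mathbb E(|g|-a)_+^2=2\int_0^\infty u^2\phi(u+a)\,du\le e^{-a^2/2}$. Using the reference law $M_0$, and bounding the pulled arm's divergence by the sum over all arms, gives
$$\mathcal I\le\tfrac12Tk\rho^2X^{-2}.$$
Since $k\epsilon^2T/d\le X^2/4$, Lemma 2 gives $\sum_i\mathbb E\|\bar\mu_i^t\|^2\le\rho^2/(4a^2)$. By (3), the algorithm earns at most $\rho/(2a)\le0.31\rho\le0.6\rho\gamma_k$ per round. Its regret is at least $0.4\,T\rho\gamma_k\ge c\epsilon T\kappa$.

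For the second term the adversary does nothing, and $\rho^2=c_1kd/(T\ell)$. The reference law $\mathcal N(0,1)$ gives $\mathcal I\le\frac12T\rho^2\,\mathbb E\max_ig_i^2\le Cc_1kd$. For a small constant $c_1$, Lemma 2 yields $\sum_i\mathbb E\|\bar\mu_i^t\|^2\le k\rho^2/16$.

So with probability at least $1/2$, at most $h=\lfloor k/2\rfloor$ arms have $\|\bar\mu_i^t\|>\rho/2$. All arms always have $\|\bar\mu_i^t\|\le\rho$. Let $G=\max_{i\le h}g_i$ and $G'=\max_{i>h}g_i$. By (3), monotonicity and subadditivity, the regret per round is at least $\frac\rho4(\gamma_k-\mathbb E\max(G,0))$. Moreover,
$$\begin{aligned}\gamma_k-\mathbb E\max(G,0)&=\int_0^\infty\big[\Pr(G\le u)\Pr(G'>u)-\Pr(G\le-u)\Pr(G'\le-u)\big]du\\&\ge\int_0^\infty\Pr(|G|\le u)\Pr(G'>u)\,du.\end{aligned}$$
On the interval where $\frac1{4k}\le\bar\Phi(u)\le\frac1{2k}$, the last integrand is at least $\frac12(1-e^{-1/8})$. This interval has length at least $c/\sqrt\ell$, because $|(\log\bar\Phi)'(u)|\le1+u\le C\sqrt\ell$ on it. The regret is therefore at least $cT\rho/\sqrt\ell$, as required. □

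## 3 A Matching Algorithm

**Unequal accuracy removes the dependence on $k$.** Suppose we replace $\mu_i$ by its projection on the direction of an estimate with error $r_i$. The projection has length at least $\sqrt{(\|\mu_i\|^2-r_i^2)_+}$. If every $r_i$ equals $b$, the optimal reward can fall by $b\gamma_k$. The next lemma shows that a suitable random spread of the errors reduces this loss to $O(b)$.

**Lemma 3.** *Let $\rho_1,\dots,\rho_k\ge0$ and $b>0$. Let $s_1,\dots,s_k$ be independent exponential variables of mean one, and put $\rho_i'=\sqrt{(\rho_i^2-b^2/(1+s_i))_+}$. Then $F(\rho)\le\mathbb EF(\rho')+\sqrt2\,b$.*

*Proof.* Let $W_i$ be independent Brownian motions, so that $F(\rho)=\mathbb E\max_iW_i(\rho_i^2)$. Let $\zeta_i$ be the first time $|W_i|$ reaches $\sqrt2\,b$. Then
$$W_i(\rho_i^2)\le\sqrt2\,b+\big[W_i(\rho_i^2)-W_i(\min(\zeta_i,\rho_i^2))\big].$$
By the strong Markov property, given all the $\zeta_i$, the brackets are independent centred Gaussians with variances $(\rho_i^2-\zeta_i)_+$. Hence
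$$F(\rho)\le\sqrt2\,b+\mathbb EF\Big(\big(\sqrt{(\rho_i^2-\zeta_i)_+}\big)_{i\le k}\Big).$$
The maximal inequality for Brownian motion gives, for $v>0$,
$$\Pr(\zeta_i\le v)\le\min(1,2e^{-b^2/v})\le\min(1,e^{1-b^2/v})=\Pr\Big(\frac{b^2}{1+s_i}\le v\Big).$$
So $\zeta_i$ stochastically dominates $b^2/(1+s_i)$, and monotonicity of $F$ finishes the proof. □

We will see that error $O(\epsilon/\sqrt{1+s_i})$ needs only $e^{s_i/2}$ times as many samples as error $O(\epsilon)$. Since $\mathbb Ee^{s_i/2}=2$, this spread merely doubles the expected amount of exploration.

**Theorem 5.** *Let $T\ge kd$, $0\le\epsilon\le0.49$, $B\ge\sigma$ and $H=20\log(2BT/\sigma)$. There is an algorithm that, given $T,\epsilon,\sigma,B$, satisfies*
$$\mathsf{Reg}\le C\big(\sigma\epsilon T\kappa+\sigma H^2\sqrt{kdT}+BkdH^5\big)$$
*against every adversary, whenever all $\|\mu_i\|\le B$.*

Since $\kappa\ge H^{-1/2}$, Theorems 4 and 5 determine the minimax regret up to an absolute constant whenever $\epsilon^2T\ge(B/\sigma)kdH^6$.

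We first make a reduction. Let $\epsilon'=10^6H^2\sqrt{kd/T}$. If $\epsilon'>0.49$, the trivial bound $2BT\gamma_k$ is $O(BkdH^5)$. Otherwise we may replace $\epsilon$ by $\max(\epsilon,\epsilon')$. This enlarges the class of adversaries and adds only $O(H^2\sqrt{kdT})$ to the claimed bound. So we assume
$$V:=\frac{\epsilon^2T}{kd}\ge10^{12}H^4.\tag{4}$$
We also record that for $\epsilon\le u\le0.49$,
$$(1-\epsilon)\Phi(5u)\ge(1-u)\big(\tfrac12+u\big)\ge\tfrac12+\tfrac u{100}.\tag{5}$$
The first step uses concavity of $\Phi$ on $[0,\infty)$ and $\Phi(2.45)>0.99$.

**The estimator.** We use pairwise tests in the style of Birgé (2006), restricted to large covariates as in Diakonikolas et al. (2026). Let $\Theta$ be an $(\epsilon/\sqrt H)$-net of the ball of radius $B$, with $|\Theta|\le(3B\sqrt H/\epsilon)^d\le e^{dH}$. Put $n_0=10^6dH$. For $n<n_0$ set $\hat\mu_i(n)=0$ and $r(n)=B$. For $n\ge n_0$ set
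$$\epsilon_n=\max\Big(\epsilon,\tfrac13\sqrt{n_0/n}\Big),\qquad a_n=\sqrt{1+\log(9n\epsilon_n^2/n_0)},\qquad r(n)=\frac{21\epsilon_n}{a_n}.$$

Among the first $n$ samples $(x,y)$ of arm $i$, call a sample *active* for $\theta,\theta'\in\Theta$ if $|(\theta-\theta')\cdot x|\ge20\epsilon_n$. Say that $\theta$ *beats* $\theta'$ if more than half of the active samples satisfy $|y-\theta\cdot x|<|y-\theta'\cdot x|$. Let $\hat\mu_i(n)$ be a net point that beats every net point at distance at least $20\epsilon_n/a_n$ from it, or $0$ if there is none. Searching the net takes time $(BT)^{O(d)}$. The full algorithm is in Figure 1.

> **Input:** $T,\epsilon,B$, with rewards scaled so that $\sigma=1$.
>
> 1. Draw independent exponential variables $s_i$ of mean one. Set
> $$m_i=\Big\lceil\frac{e^{s_i/2}\,T}{kH}\Big\rceil,\qquad r_i=\frac{30\epsilon}{\sqrt{1+s_i+\log V}},\qquad n_1=\Big\lceil\frac{10^4H}{\epsilon^2}\Big\rceil.$$
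> 2. In each round pull the arm with the largest index $U_i$, breaking ties by arm number.
>    - An arm with $n<m_i$ pulls is *exploring*. Its index is $U_i=\hat\mu_i(n)\cdot x_i^t+r(n)\sqrt H$.
>    - After $m_i$ pulls the arm is *frozen*. Write $\hat\mu_i(m_i)=\hat\alpha_iw_i$ with $\|w_i\|=1$, and initialize $A_i=[\hat\alpha_i-r_i,\hat\alpha_i+r_i]$. From then on its index is $U_i=\max_{\alpha\in A_i}\alpha z_i^t$, where $z_i^t=w_i\cdot x_i^t$.
> 3. For each frozen arm $i$ and each integer $j$ with $1\le2^j\le\sqrt H$, collect its first $n_1$ pulls after freezing that have $|z_i^t|\in[2^j,2^{j+1})$. Then take a median of their ratios $y_t/z_i^t$. Intersect $A_i$ with the interval of radius $15\epsilon2^{-j}$ around that median, unless the intersection is empty.

Figure 1: A robust optimistic algorithm with random exploration quotas.

An arm's samples are selected by the algorithm, so they are neither independent nor Gaussian. The next lemma shows that they still contain enough large covariates in every direction.

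**Lemma 4.** *With probability at least $1-3kTe^{-H}$, we have $\|\hat\mu_i(n)-\mu_i\|\le r(n)$ for every arm $i$ and every $n\le m_i$ that its pull count reaches.*

*Proof.* Fix $i$ and $n_0\le n\le T$. Let $\theta^0$ be a net point nearest to $\mu_i$. Fix $\theta'\in\Theta$ at distance at least $20\epsilon_n/a_n$ from $\theta^0$, and let $v$ be the unit vector along their difference.

Consider a round in which arm $i$ is exploring, and condition on the past and on the other arms' contexts. The set of contexts $x$ on which arm $i$ is pulled is a half-space, the whole space, or empty. Jointly Gaussian variables with nonnegative correlation satisfy $\Pr(Y\ge u,Y'\ge u')\ge\Pr(Y\ge u)\Pr(Y'\ge u')$ (Slepian, 1962). Apply this to whichever of $\pm v\cdot x$ is nonnegatively correlated with the index. It shows that, given that arm $i$ is pulled, the sample is active for $\theta^0,\theta'$ with probability at least
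$$p=\bar\Phi(a_n)\ge\frac{n_0}{100\,n\epsilon_n^2}.$$

Give the sample score $\chi=0$ if it is inactive. Give an active sample score $1$ if $y$ is strictly closer to $\theta^0\cdot x$ than to $\theta'\cdot x$, or if $|(\mu_i-\theta^0)\cdot x|>5\epsilon$. Give all other active samples score $-1$.

For an active $x$ with $|(\mu_i-\theta^0)\cdot x|\le5\epsilon$, the true mean lies at least $5\epsilon_n$ from the midpoint of the two predictions, on the side of $\theta^0$. So by (5), every active $x$ gets score $1$ with probability at least $\frac12+\delta$, where $\delta=\epsilon_n/100$. Choose $\xi$ with $\tanh\xi=2\delta$. For active $x$,
$$\mathbb E[e^{-\xi\chi}\mid x]\le\cosh\xi-2\delta\sinh\xi=\sqrt{1-4\delta^2}\le1-2\delta^2.$$
Hence the running product of $e^{-\xi\chi}/(1-2p\delta^2)$ over the first $n$ exploring pulls of arm $i$ is a supermartingale. The probability that these $n$ pulls occur and have total score at most zero is therefore at most $e^{-2np\delta^2}\le e^{-2dH}$. A union bound over $i,n,\theta'$ gives $kTe^{-H}$.

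Except with probability $2kTe^{-25H/2}$, no context of any arm has $|(\mu_i-\theta^0)\cdot x|>5\epsilon$. Outside these two failure events, $\theta^0$ beats every net point at distance at least $20\epsilon_n/a_n$. Two points cannot beat each other, so $\|\hat\mu_i(n)-\theta^0\|<20\epsilon_n/a_n$. Finally, $\|\theta^0-\mu_i\|\le\epsilon_n/a_n$ because $a_n^2\le1+\log T\le H$. □

*Proof of Theorem 5.* By (4), $m_i\epsilon^2/n_0\ge e^{s_i/2}\sqrt V$ and $\log V\ge35$. It follows that $r(m_i)\le r_i\le5\epsilon$. For a frozen arm put $\alpha_i=\mu_i\cdot w_i$. If its estimate at freezing has error at most $r_i$, then
$$|\alpha_i-\hat\alpha_i|\le r_i,\qquad\|\mu_i-\alpha_iw_i\|\le r_i,\qquad\alpha_i^2\ge\|\mu_i\|^2-r_i^2.\tag{6}$$

*The good event.* Suppose (6) holds for arm $i$. In a later round, condition on the past, the other contexts and $z=z_i^t$. These determine whether arm $i$ is pulled, and the component of $x_i^t$ orthogonal to $w_i$ is still standard Gaussian. If the arm is pulled, the law of $y_t$ is thus an $\epsilon$-contamination of a Gaussian with mean $\alpha_iz$ and variance at most $1+r_i^2\le9$.

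When $|z|\ge2^j$, (5) shows that each of the events $\pm(y_t/z-\alpha_i)\le15\epsilon2^{-j}$ has probability at least $\frac12+\frac\epsilon{100}$. By the Azuma–Hoeffding inequality, a given interval in Step 3 misses $\alpha_i$ with probability at most $2e^{-2H}$.

Let $\mathcal E$ be the event that all of the following hold:

- the conclusion of Lemma 4;
- every interval in Step 3 contains its $\alpha_i$;
- in every round, exploring arms satisfy $|(\hat\mu_i-\mu_i)\cdot x_i^t|\le\sqrt H\|\hat\mu_i-\mu_i\|$, and frozen arms satisfy $|z_i^t|\le\sqrt H$.

Then $\Pr(\mathcal E^c)\le CkTe^{-H/2}\le C(BT)^{-8}$.

*Splitting the regret.* Let $\beta_i^t=\mu_i$ if arm $i$ is exploring in round $t$, and $\beta_i^t=\alpha_iw_i$ if it is frozen. The choice of arm ignores the orthogonal component of a frozen arm's context. Hence $\mathbb E\,\mu_{i_t}\cdot x_{i_t}^t=\mathbb E\,\beta_{i_t}^t\cdot x_{i_t}^t$. With $\rho_i=\|\mu_i\|$, this gives
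$$\mathsf{Reg}=\sum_t\mathbb E\big[F(\rho)-F(\|\beta_1^t\|,\dots,\|\beta_k^t\|)\big]+\sum_t\mathbb E\big[\max_i\beta_i^t\cdot x_i^t-\beta_{i_t}^t\cdot x_{i_t}^t\big].\tag{7}$$
Each bracket has second moment at most $4kB^2$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(1)$ in total. Put
$$\kappa'=\min\Big(1,\sqrt{\frac{\ell}{1+\log V}}\Big).$$
Then $\kappa'\le\sqrt2\,\kappa$, because $\log(k+\epsilon^2T/d)\le\ell+1+\log V$.

*The first sum.* On $\mathcal E$, (6) gives $\|\beta_i^t\|\ge\tilde\rho_i:=\sqrt{(\rho_i^2-r_i^2)_+}$. The vector $\tilde\rho$ depends only on $\mu$ and the $s_i$, so the adversary cannot influence it. Lemma 3 with $b=30\epsilon$ and monotonicity give $F(\rho)-\mathbb EF(\tilde\rho)\le30\sqrt2\,\epsilon$. Also $0\le\rho_i-\tilde\rho_i\le r_i$, so subadditivity gives $0\le F(\rho)-F(\tilde\rho)\le\gamma_k\max_ir_i$. Together these bound the contribution of $\mathcal E$ to the first sum by $30\sqrt2\,\epsilon T\kappa'$.

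*The second sum.* On $\mathcal E$ every index satisfies $U_i\ge\beta_i^t\cdot x_i^t$. The loss in round $t$ is therefore at most $U_{i_t}-\beta_{i_t}^t\cdot x_{i_t}^t$.

An exploring pull loses at most $2r(n)\sqrt H$, and $r(n)\le21\epsilon+7\sqrt{n_0/n}$ for $n\ge n_0$. Let $N_i$ be the total number of pulls of arm $i$. All exploring pulls together lose at most
$$C\sqrt H\Big(Bkn_0+\epsilon\sum_im_i+\sum_i\sqrt{n_0N_i}\Big).$$
We have $\mathbb E\sum_im_i\le3T/H$, $\sum_i\sqrt{N_i}\le\sqrt{kT}$ and $H^{-1/2}\le\kappa$. So the expectation is $O(BkdH^{3/2}+\epsilon T\kappa+H\sqrt{kdT})$.

A frozen pull loses at most $|A_i|\,|z_i^t|$, which we bound in two ways. First, $|A_i|\le60\epsilon/\sqrt{1+\log V}$, and the expected maximum of $|z_i^t|$ over frozen arms is at most $2\sqrt\ell$. The total is thus $O(\epsilon T\sqrt{\ell/(1+\log V)})$.

Second, a pull loses at most $10\epsilon$ if $|z_i^t|<1$. It loses at most $60\epsilon$ if Step 3 is already complete at its scale. There are at most $k\sqrt H\,n_1$ other pulls, each losing at most $10\epsilon\sqrt H$. The total is thus at most $60\epsilon T+O(kH^2/\epsilon)$, and $kH^2/\epsilon\le\sqrt{kT}$ by (4).

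Taking the better bound, frozen pulls contribute $O(\epsilon T\kappa'+\sqrt{kT})$. Substituting in (7) proves the theorem. □

## 4 Lower Bounds for Balanced Algorithms

Call an algorithm *$K$-balanced* under a given prior and adversary if its pull counts satisfy $\mathbb E\sum_iN_i^2\le KT^2/k$. As a benchmark, let $\pi^\circ$ be the policy that knows $\mu$ and pulls the arm maximizing $\mu_i\cdot x_i^t/\|\mu_i\|$. It pulls each arm with probability $1/k$, so it is $2$-balanced. A loss against $\pi^\circ$ therefore reflects a failure to learn, and it is also a lower bound on the regret.

**Theorem 6.** *Let $T\ge kd$, $0<\epsilon\le0.49$, $K\ge1$ and $L=\log(e+K\epsilon^2T/(kd))$. There are a centred Gaussian prior, i.i.d. across arms, and an adversary under which every $K$-balanced algorithm earns less than $\pi^\circ$ in expectation by at least*
$$c\,\sigma\epsilon T\sqrt{\frac{d\log k}{L\,(d+\log k+L)}}.$$

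The proof of Theorem 4 charged for the information in all $kT$ contexts. Here we can afford to charge only for the $T$ pulled ones. The difficulty is that an algorithm with partial knowledge of $\mu_i$ can select contexts on which $\mu_i\cdot x$ is too large to hide. The adversary responds by moving the value that it imitates.

*Proof.* For a large absolute constant $C_1$, put
$$a^2=C_1L,\qquad R^2=8(d+\ell+a^2),\qquad\tau=\frac{\epsilon}{aR},\qquad\eta=e^{-a^2/4}.$$
Draw the $\mu_i$ independently from $\mathcal N(0,\tau^2I)$.

*The adversary.* For $z\in\mathbb R$, define a random integer $J$, the *alarm*. It equals $j(z)=\operatorname{sign}(z)\lfloor|z|/\epsilon\rfloor$ with probability $1-e^{-\lambda(z)}$, and equals $0$ otherwise. Write $q(j\mid z)$ for its law. Since $\lambda(z)\le\epsilon^2j(z)^2$,
$$q(j\mid z)\le\epsilon^2j^2\quad(j\ne0),\qquad\mathbb E[J^2\mid z]\ge\frac{j(z)^2\lambda(z)}{1+\lambda(z)}\ge\frac{\lambda(z)}{1+\epsilon^2}\ge\frac45\lambda(z).\tag{8}$$

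Each function $z\mapsto q(j\mid z)$ is log-concave. For $j=0$ it equals $e^{-\lambda(z)}$, and $\lambda$ is convex. For $j\ne0$ it is $1-e^{-(|z|-\epsilon)^2}$ restricted to an interval on one side of $(-\epsilon,\epsilon)$. This is log-concave because the derivative of $\log(1-e^{-u^2})$, namely $2u/(e^{u^2}-1)$, decreases for $u>0$.

For each arm the adversary keeps a density $\nu_i$, initially the prior, with mean $\bar\theta_i$. Suppose arm $i$ is pulled with context $x$.

- If $\|x\|>R$, the round is *long*. The reward $y$ is left uncorrupted, $J=0$, and $\nu_i(\theta)$ is multiplied by $\phi(y-\theta\cdot x)$.
- Otherwise the round is *short*. With $z=(\mu_i-\bar\theta_i)\cdot x$, the reward is $\bar\theta_i\cdot x+y'$, where $y'\sim M_z$. The adversary privately and independently draws $J\sim q(\cdot\mid z)$, and multiplies $\nu_i(\theta)$ by $q(J\mid(\theta-\bar\theta_i)\cdot x)$.

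After each update $\nu_i$ is renormalized. By Lemma 1 this is a valid adversary. For the analysis we add the alarms to the transcript. Lemma 2 and (3) remain valid for this larger transcript.

*Alarms are rare under an auxiliary law.* Let $\mathbb P$ be the joint law of $\mu$ and the transcript. Define $\mathbb Q$ in the same way, except that $y'\sim M_0$ in short rounds. By Bayes' rule, the posterior of $\mu$ under $\mathbb Q$ is exactly $\prod_i\nu_i$.

Each $\nu_i$ is the $\mathcal N(0,\tau^2I)$ density times a log-concave function. Every such distribution has covariance at most $\tau^2I$ (Brascamp & Lieb, 1976). Applying this to the exponential tilts of $\nu_i$ bounds the Hessian of its log-Laplace transform, and gives
$$\mathbb E_{\nu_i}e^{v\cdot(\theta-\bar\theta_i)}\le e^{\tau^2\|v\|^2/2}.$$
So in a short round, given the past transcript and the current contexts and arm, $\mathbb Q(|z|\ge j\epsilon)\le2e^{-a^2j^2/2}$. By (8), under the same conditioning and for large $C_1$,
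$$\mathbb E_{\mathbb Q}e^{J^2}\le1+2\epsilon^2\sum_{j\ge1}j^2e^{j^2-a^2j^2/2}\le1+\epsilon^2\eta.$$
Thus $S=\sum_tJ_t^2$ satisfies $\log\mathbb E_{\mathbb Q}e^S\le T\epsilon^2\eta$.

*Alarms are rare under the true law.* Let $\Lambda$ be the sum of $\lambda(z_t)$ over short rounds. The chain rule, Lemma 1, (8) and (2) give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac12\mathbb E_{\mathbb P}\Lambda\le\tfrac58\mathbb E_{\mathbb P}S,\qquad\mathbb E_{\mathbb P}S\le\mathrm{KL}(\mathbb P\|\mathbb Q)+T\epsilon^2\eta.\tag{9}$$

These quantities are finite, by induction on the rounds. Indeed, Jensen's inequality gives $\mathbb E_{\mathbb Q}e^{\|\bar\theta_i\|^2/(4\tau^2)}\le2^{d/2}$. If the divergence before round $t$ is finite, then (2) shows that $\mathbb E_{\mathbb P}\|\bar\theta_i\|^2<\infty$, so round $t$ adds a finite divergence. We may therefore rearrange (9) to obtain
$$\mathbb E_{\mathbb P}S\le3T\epsilon^2\eta,\qquad\mathbb E_{\mathbb P}\Lambda\le4T\epsilon^2\eta.\tag{10}$$

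*The transcript carries little information.* From now on all expectations are under $\mathbb P$. In short rounds use the reference law $M_0\otimes q_0$ for $(y',J)$. Here $q_0(j)=\epsilon^2\eta^{j^2}$ for $j\ne0$, and the remaining mass is $q_0(0)\ge1-3\epsilon^2\eta$. By (8),
$$\log\frac{q(J\mid z)}{q_0(J)}\le a^2J^2+6\epsilon^2\eta.$$
In long rounds use the reference law $\mathcal N(0,1)$. Since $\mathbb Ee^{\|x\|^2/4}=2^{d/2}$, their expected contribution per round is at most
$$\tfrac12k\tau^2\,\mathbb E\big[\|x\|^2\mathbf 1\{\|x\|>R\}\big]\le4k\tau^22^{d/2}e^{-R^2/8}\le4\epsilon^2\eta.$$
Combining these bounds with Lemma 1 and (10) gives $\mathcal I\le Ca^2\eta\epsilon^2T$.

*A balanced algorithm earns little.* Let $D_i=\max_t\|\bar\mu_i^t\|$. Doob's inequality and Lemma 2 give $\sum_i\mathbb ED_i^2\le8\tau^2\mathcal I$. In each round,
$$\bar\mu_{i_t}^t\cdot x_{i_t}^t\le\sqrt{2\ell}\,\|\bar\mu_{i_t}^t\|+\sum_i\big(\bar\mu_i^t\cdot x_i^t-\sqrt{2\ell}\,\|\bar\mu_i^t\|\big)_+,$$
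and $\mathbb E(g-\sqrt{2\ell})_+\le1/k$. By Cauchy–Schwarz and balance, the total expected reward is at most
$$\mathbb E\sum_iD_i\Big(\sqrt{2\ell}\,N_i+\frac Tk\Big)\le(\sqrt{2\ell}+1)\,T\sqrt{\frac{8K\tau^2\mathcal I}{k}}\le CT\tau\sqrt{d\ell}\,\sqrt{a^2\eta e^L}.$$
Here $C$ does not depend on $C_1$, and $a^2\eta e^L\to0$ uniformly in $L\ge1$ as $C_1\to\infty$.

The policy $\pi^\circ$ earns $T\gamma_k\mathbb E\|\mu_1\|\ge cT\tau\sqrt{d\ell}$. For large $C_1$ the algorithm earns at most half of this. Substituting the value of $\tau$ proves the theorem. □

To compare Theorems 5 and 6, note that under this prior all norms are at most $B=2\sigma\sqrt{\log T}$, except with probability $T^{-4}$. By Cauchy–Schwarz, the exceptional event contributes $O(\sigma)$ to the regret.

Now fix $\epsilon>0$ and $K$, let $\log k\le d\le k$, and take $T=\lceil kd\log^6k\rceil$ with $k$ large. The algorithm of Theorem 5 has regret $O(\sigma\epsilon T)$. Every $K$-balanced algorithm has regret
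$$\Omega\Big(\sigma\epsilon T\sqrt{\log k/\log\log k}\Big).$$
For $k=2^d$ this is a gap of order $\sqrt{d/\log d}$.

## 5 Conclusions

With independent Gaussian contexts and one parameter per arm, the optimal corruption penalty is $\Theta(\sigma\epsilon T\kappa)$. Attaining it can require pulling statistically identical arms at very different rates.

The main open question is computational. Our estimator searches a net, and the statistical query lower bound of Diakonikolas et al. (2026) for regression suggests that efficient algorithms may have to pay more. It also remains to close the logarithmic gap in the $\sqrt{kdT}$ term and to adapt to an unknown $\epsilon$.

## REFERENCES

Anonymous. Online learning under adversarial corruptions. Manuscript under double-blind review, n.d.

Mohsen Bayati, Nima Hamidi, Ramesh Johari, and Khashayar Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *arXiv:2002.10121*, 2020.

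Lucien Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3):273–325, 2006.

Herm Jan Brascamp and Elliott H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

Sitan Chen, Frederic Koehler, Ankur Moitra, and Morris Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In *FOCS*, 2021. arXiv:2010.04157.

Ilias Diakonikolas, Chao Gao, Daniel M. Kane, Ankit Pensia, and Dong Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. *arXiv:2604.04228*, 2026.

Simon S. Du, Sham M. Kakade, Ruosong Wang, and Lin F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

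Moritz Hardt and Guy N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

Peter J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.

Tor Lattimore, Csaba Szepesvári, and Gellért Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020. arXiv:1911.07676.

David Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41(2):463–501, 1962.
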